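# Point-Cloud Collapse and Local Self-Calibration in a Plenoptic Observer with a Scale Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the plenoptic observer of O'Brien, Trumpf, Ila and Mahony when the camera trajectory supplied to it has a small relative scale error $\delta\neq0$. The scene is smooth and star-shaped, with nowhere vanishing colour differential. Estimates that start on the scene stay within $O(|\delta|)$ of it, yet the reconstruction can be lost. Under persistently exciting planar motion in a positively curved scene, the estimates collapse onto one plane curve and $O(|\delta|)$-neighbourhoods of two points. Under small equidistributed spatial motion at low gain, they gather near the critical points of a quadratic form on the scene. The planar collapse follows from a Clausius-type inequality, which also yields a remedy. Under persistent excitation, one added integrator recovers the scale and restores exponential convergence, locally and uniformly in the number of points.

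## I. Introduction

A point cloud reconstructs a scene when every point lies near the scene and every part of the scene lies near some point. A convergence theorem for individual point estimates addresses only the first of these requirements.

A plenoptic camera records the rays crossing its aperture, and so measures range. O'Brien, Trumpf, Ila and Mahony [1] designed an observer that moves each point estimate along its current line of sight, down the gradient of a photometric error. Their theorem states that each estimate converges to the scene, given a convex scene, a monotone colour map, persistent viewing and exact camera poses. Observers for scene reconstruction were developed further in [2], [3]. Dense depth observers driven by known monocular motion appear in [4].

The observer of [1] receives a unit of length from two sources, the optics and the trajectory, and in practice these differ slightly. Estimating scale from the agreement between views is an established idea. It is done by point-to-plane registration in [5], and within plenoptic odometry and mapping systems in [6], [7].

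In this paper, we ask whether the estimates of [1] remain a reconstruction when the two units differ. For two classes of camera motion the answer is no, however small the difference, and even if the initial reconstruction is perfect. The estimates slide along the scene and accumulate near an explicit set. Their distance to the scene, which is the performance measure used in [1], stays small throughout. We then show that the corrections causing the sliding also measure the scale error. Feeding them back calibrates the observer, without surface normals, correspondences or stored frames. To our knowledge, neither the collapse nor this calibration law has been described before.

Several classical ideas are used. The sliding is analogous to parameter drift in adaptive control [8]. The central identity has the form of Clausius's inequality, which is a dissipation inequality in the sense of [9]. The drift under spatial motion resembles Oja's principal component flow [10]. Combining a Lyapunov function with Sard's theorem is standard in stochastic approximation [11].

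Section II describes the camera, the scene and the photometric error. Section III derives the observer with a scale error and its self-calibrating extension. Section IV states the results, and Section V works out an example. The proofs are in the appendix.

## II. Problem Formulation

### A. Light-Field Cameras

A pose $X=(R,x)$ consists of a rotation $R$ and an optical centre $x$. The aperture $Z$ is the disc of radius $A$ centred at $x$ and orthogonal to the principal axis $Re_3$. We fix a closed ball $\mathbf B$ centred at $0$, of radius greater than $A$. A pose is *admissible* if the ball of radius $A$ about $x$ lies in $\mathbf B$.

The field of view is a nonempty open set $\mathcal F\subset S^2$. Its boundary has zero area, and its closure lies in the open hemisphere about $e_3$. A point $Y$ is *in view* if $R^\top(Y-x)/\|Y-x\|\in\mathcal F$.

### B. Scenes

The environment $\Sigma\supset\mathbf B$ is a bounded open set with smooth boundary $\Omega$, called the *scene*. Its outward normal $n$ is required to satisfy

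$$n(P)\cdot(P-x)>0\qquad(P\in\Omega,\ x\in\mathbf B).\tag{1}$$

Thus every ray leaving $\mathbf B$ meets $\Omega$ exactly once, and does so transversally. Every convex $\Sigma$ satisfies (1). The scene carries a Lambertian brightness map $\beta:\Omega\to[0,1]^3$.

For $P\ne0$, let $\bar P$ be the point of $\Omega$ on the ray from $0$ through $P$. Define smooth functions $h$ and $m$ by

$$P=e^{h(P)}\bar P,\qquad m=\nabla h.$$

Then $m(P)\cdot P=1$. Near $\Omega$, the quantities $|h(P)|$, $\|P-\bar P\|$ and $\operatorname{dist}(P,\Omega)$ are comparable. On $\Omega$ we have $m=n/(n\cdot P)$. Applying (1) to $\pm x$ therefore gives

$$|m(P)\cdot x|<1\qquad(P\in\Omega,\ x\in\mathbf B).\tag{2}$$

### C. Photometric Errors

Let $\Pi(\zeta,Y)$ be the point where the ray from $\zeta$ through $Y$ meets $\Omega$. For a unit vector $\eta$ and $Y=x+\hat\Delta\eta$, set

$$\epsilon(\hat\Delta,\eta)=\int_Z\|\beta(\Pi(\zeta,Y))-\beta(\Pi(x,Y))\|^2\,d\zeta .$$

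This is the error function of [1], written in the aperture coordinates used in the appendix of that paper.

## III. Observer Derivation

Suppose the observer is given the true rotation $R_t$ and the position $\hat x_t=(1+\delta)x_t$. A constant offset in $\hat x_t$ only translates the estimates, so the centre of scaling is immaterial. A camera that misreads all ranges by a common factor gives the same system after a change of units.

The observer locates an estimate $\hat P_t$ relative to the camera using the vector $\hat P_t-\hat x_t$. The physical point it tests is therefore

$$Y_t=\hat P_t-\delta x_t .$$

With gain $K>0$, the observer of [1] becomes

$$\dot{\hat P}_t=a_t(\hat P_t-\hat x_t),\qquad a_t=-K\chi_t\,\hat\Delta^{-1}\partial_{\hat\Delta}\epsilon ,\tag{3}$$

where the last factors are evaluated at $Y_t$. We call $a_t$ the *dilation rate*.

Here $\chi_t=1$ when $Y_t$ is in view, and $\chi_t=0$ outside the closed field of view. On its edge, $\chi_t$ may take any value in $[0,1]$. With this convention absolutely continuous solutions exist [12]. Our results apply to every such solution.

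For a cloud $\hat P^1,\dots,\hat P^N$, the *self-calibrating observer* multiplies the supplied positions by a factor $\lambda_t$ before using them in (3), where

$$\dot\lambda_t=-\gamma\lambda_t\,\frac1N\sum_{i=1}^N a^i_t,\qquad\lambda_0=1.\tag{4}$$

The dilation rates are already computed in (3), so (4) needs no further measurement. The remaining scale error is $\delta_t=\lambda_t(1+\delta)-1$.

## IV. Theoretical Results

**Assumption 1.** The scene is smooth and satisfies (1). The map $\beta$ is smooth and its differential is nowhere zero. The pose $X_t$ is admissible and piecewise continuous.

A sphere coloured by a scaled and shifted copy of its coordinates meets these conditions, as well as the scene and colour assumptions of [1].

**Assumption 2.** The positions $x_t$ lie in a linear subspace $E\subset\mathbb R^3$, and there are $T,\rho,\mu>0$ with the following property. For $P\in\Omega$ and $t\ge0$, let $V$ be the set of times in $[t,t+T]$ at which the whole ball $B_\rho(P)$ is in view. Then

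$$\int_V(v\cdot x_s-v_0)^2\,ds\ge\mu(\|v\|^2+v_0^2)\qquad(v\in E,\ v_0\in\mathbb R).$$

This is persistent excitation. For a continuous periodic motion it holds, by compactness, whenever each scene point is seen from positions that affinely span $E$.

Let $\sigma(P)$ be the length of the orthogonal projection of $m(P)$ onto $E$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\delta$, $t$ or the estimate.

**Theorem 1.** Under Assumptions 1 and 2, there are $h_*,\delta_*>0$ such that for $|\delta|\le\delta_*$, every solution of (3) starting in the shell $\mathcal N=\{|h|\le h_*\}$ satisfies

$$\operatorname{dist}(\hat P_t,\Omega)\le C|\delta|+Ce^{-ct}\operatorname{dist}(\hat P_0,\Omega).$$

If $E=\mathbb R^3$ and $\delta\ne0$, then for all sufficiently large $t$,

$$c\le\frac1{\delta t}\int_0^t a_s\,ds\le C.$$

Thus each estimate is accurate, but its corrections need not cancel over time. The next theorem describes their cumulative effect when the camera moves in a plane.

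**Theorem 2.** Under Assumptions 1 and 2, let $E$ be a plane, let $z$ be the signed height above $E$, and let $\hat P_0\in\mathcal N$.

(a) Let $U$ be a neighbourhood in $\mathbb R^3$ of
$$(\Omega\cap E)\cup\{P\in\Omega:T_P\Omega\text{ is parallel to }E\}.$$
There is $\delta_U>0$ such that, if $0<|\delta|\le\delta_U$, every such estimate eventually remains in $U$.

Suppose also that $\Omega$ has positive Gaussian curvature, with highest point $P^+$ and lowest point $P^-$. For sufficiently small $|\delta|$, the following hold.

(b) If $\delta>0$ and $\pm z(\hat P_0)>0$, then $\limsup_{t\to\infty}\|\hat P_t-P^\pm\|\le C\delta$. Estimates starting in $E$ remain in $E$.

(c) If $\delta<0$, then either $|z(\hat P_t)|=O(e^{-c|\delta|t})$ as $t\to\infty$, or $\hat P_t$ eventually remains within $C|\delta|$ of $P^+$ or $P^-$. The first alternative holds whenever $\hat P_0\in\Omega$ is farther than $C|\delta|$ from both points.

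For a camera at constant height in a smooth room with a level floor and ceiling, part (a) says that the walls are emptied of estimates, apart from thin bands at the floor, the ceiling and camera height.

Leaving the plane does not by itself prevent collapse.

**Assumption 3.** The position is $x_t=\ell\xi_t$, where $\|\xi_t\|\le1$. For every continuous function $H$,

$$\frac1T\int_t^{t+T}H(\xi_s,R_s)\,ds\longrightarrow\iint H\,d\nu_1\,d\nu_2\qquad(T\to\infty),$$

uniformly in $t$. The probability measure $\nu_1$ has mean zero and positive definite covariance $\Gamma$. The probability measure $\nu_2$ on $SO(3)$ has the same null sets as Haar measure.

By Weyl's equidistribution theorem, this holds for a spatial Lissajous path with three uniformly rotating Euler angles, provided the six frequencies are rationally independent.

**Theorem 3.** Under Assumptions 1 and 3, let $U$ be a neighbourhood in $\mathbb R^3$ of the critical set of $P\mapsto P^\top\Gamma^{-1}P$ on $\Omega$. There is $\varepsilon>0$ such that, if $\ell$, $K$ and $|\delta|$ all lie in $(0,\varepsilon)$, every estimate starting on $\Omega$ eventually remains in $U$.

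For a sphere centred at $0$ and a Lissajous path with three distinct amplitudes, the critical set consists of six points.

The last result shows that (4) prevents the loss of the reconstruction.

**Theorem 4.** Under Assumptions 1 and 2, fix $\sigma_*>0$. There are $\gamma_*,W_*,c,C>0$, independent of $N$, with the following property. Suppose that $0<\gamma\le\gamma_*$ and

$$\frac1N\sum_i\sigma(\bar P^i_0)^2\ge\sigma_*,\qquad W:=\frac{|\delta_0|}{\gamma}+\max_i\operatorname{dist}(\hat P^i_0,\Omega)\le W_*,$$

where $\bar P^i_t$ is the radial projection of $\hat P^i_t$ onto $\Omega$. Then the self-calibrating observer satisfies

$$|\delta_t|\le C\gamma We^{-c\gamma t}.$$

Every estimate converges exponentially to a point of $\Omega$, along a path of length at most $CW$.

The bound on path length means that the Hausdorff distance between cloud and scene never increases by more than $CW$. The condition involving $\sigma_*$ asks that the camera have some motion normal to the estimated surface. When $E=\mathbb R^3$, it holds for every cloud with $\sigma_*=\min_\Omega\|m\|^2$.

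## V. Worked Example

The mechanism can be computed exactly on a flat wall $\{P_1=1\}$. Let the camera alternate between $x=\ell e_1$ and $x=-\ell e_1$, with $0<\ell<1$. Consider estimates visible from both positions, in the limit where they settle at each stop.

From position $\pm\ell e_1$, the observer places the wall at $P_1=1\pm\delta\ell$. It moves estimates onto that plane by central projection from $\pm(1+\delta)\ell e_1$. One round trip therefore multiplies the two lateral coordinates of every estimate by

$$\frac{1-\ell}{1-\ell-2\delta\ell}\cdot\frac{1+\ell}{1+\ell+2\delta\ell}=\frac{1-\ell^2}{1-(1+2\delta)^2\ell^2}.$$

For $\ell=1/2$ and $\delta=-0.01$, this factor is about $0.987$. The cloud loses half its diameter in 53 round trips, although no estimate is ever farther than $0.005$ from the wall.

## VI. Conclusion

An arbitrarily small scale error can make the observer of [1] lose a perfect reconstruction while every estimate remains accurate. The mean dilation rate reveals the error, and integrating that rate restores convergence.

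The calibration theorem is local. For spatial motion, collapse is proved only at small amplitude and low gain. Describing the limit sets for general spatial motion remains open, and (4) has not been tested on light-field data.

## Appendix: Proofs of Collapse and Convergence

### A. Error Function

The following lemma is the only property of $\epsilon$ that we use. The theorems therefore hold for any other error function with this property.

**Lemma 5.** Under Assumption 1, there are a compact neighbourhood $\mathcal N_0$ of $\Omega$ and a continuous positive function $k^0(Y,X)$, defined for $Y\in\mathcal N_0$ and admissible $X$, such that

$$\hat\Delta^{-1}\partial_{\hat\Delta}\epsilon=k^0(Y,X)\,h(Y)$$

whenever $Y$ lies in the closed field of view.

*Proof.* Write $P=\Pi(x,Y)$ and $Y=P+s\eta$. By transversality, $\Pi$ is smooth for $Y$ near $\Omega$. We have $\Pi(\zeta,P)=P$, and

$$v(\zeta):=\partial_s\Pi(\zeta,P+s\eta)\big|_{s=0}=\eta-\frac{n\cdot\eta}{n\cdot(P-\zeta)}(P-\zeta).$$

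The plane of $Z$ does not contain $P$, so $v(Z)$ has nonempty interior in $T_P\Omega$. At $s=0$ it follows that

$$\partial_s\epsilon=0,\qquad\partial_s^2\epsilon=2\int_Z\|d\beta_P\,v(\zeta)\|^2\,d\zeta>0.$$

The function $h(P+s\eta)$ also vanishes at $s=0$, and its derivative there is $m\cdot\eta>0$. Dividing both functions by $s$ shows that $\partial_s\epsilon/(\hat\Delta h)$ is continuous and positive for small $|s|$.

By compactness, this holds uniformly in the pose and direction, and $|s|$ is uniformly small for $Y$ near $\Omega$. Tietze's theorem extends the quotient beyond the closed field of view, with the same positive bounds. ∎

### B. Point Trajectories

In this subsection $\delta$ may depend on time, absolutely continuously. Write $h_t=h(\hat P_t)$, and let $\bar P_t$ be the radial projection of $\hat P_t$. Put $\sigma_t=\sigma(\bar P_t)$ and

$$k=K\chi\,k^0(Y,X),\qquad y=m(\hat P)\cdot\hat x,\qquad\tilde y=\int_0^1m(\hat P-s\delta x)\cdot x\,ds.$$

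By (2), we can choose $b<1$ and $0<\delta_*\le h_*$ such that $|h|\le2h_*$ and $|\delta|\le\delta_*$ imply

$$Y\in\mathcal N_0,\qquad|y|,|\tilde y|\le b,\qquad|y-\tilde y|\le C|\delta|.$$

Since $h(Y)=h-\delta\tilde y$ and $m(\hat P)\cdot\hat P=1$, Lemma 5 gives

$$a=k(\delta\tilde y-h),\qquad\dot h=(1-y)a.\tag{5}$$

Hence $|h|$ cannot increase while it exceeds $b|\delta|$. In particular, $\mathcal N$ is forward invariant while $|\delta|\le\delta_*$.

Define $u$ and $r$ by

$$\dot u=k(1-y)(\tilde y-u),\qquad u_0=0,\qquad r=h-\delta u.\tag{6}$$

Then $|u|\le\sup|\tilde y|\le b$. These variables serve only in the analysis.

**Proposition 6.** Let

$$S=-\log(1-u),\qquad D=\frac{k(\tilde y-u)(y-u)}{1-u}.$$

Both are bounded, and

$$\dot r=-k(1-y)r-\dot\delta u,\tag{7}$$

$$a=\delta k(\tilde y-u)-kr=\delta(\dot S+D)-kr.\tag{8}$$

*Proof.* Boundedness follows from $|u|,|y|,|\tilde y|\le b$. Substituting $h=\delta u+r$ in (5) gives (7) and the first equality in (8). For the second,

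$$\dot S+D=\frac{k(\tilde y-u)\,[(1-y)+(y-u)]}{1-u}=k(\tilde y-u).\qquad∎$$

If the small difference between $y$ and $\tilde y$ is ignored, (6) describes a body at temperature $1-u$ in contact with a bath at temperature $1-y$. The term $D$ is then the entropy production, and it is nonnegative. The next proposition makes this quantitative.

Under Assumption 2, decrease $h_*$ and $\delta_*$ so that $Y_s\in B_\rho(\bar P_t)$ for all $s\in[t,t+T]$. This is possible because $|a|\le C(h_*+\delta_*)$. Then $k\ge c$ on the set $V$ associated with $\bar P_t$. Taking $v=0$ in Assumption 2 shows that $V$ has measure at least $\mu$. Consequently

$$\int_t^{t+T}k(1-y)\,ds\ge c.\tag{9}$$

**Proposition 7.** Under Assumptions 1 and 2, if $|\delta|+|r|\le\omega$ on $[t,t+T]$, then

$$\int_t^{t+T}D\,ds\ge c\,\sigma_t^2-C\omega^2.$$

*Proof.* Let $J=\int_t^{t+T}k(\tilde y-u)^2\,ds$. The inequality

$$2(\tilde y-u)(y-u)\ge(\tilde y-u)^2-(\tilde y-y)^2$$

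gives $\int D\ge J/4-C\omega^2$.

By (6) and Cauchy–Schwarz, $|u_s-u_t|^2\le CJ$ on the interval. Since $|h|\le\omega$ and $|a|\le C\omega$, we also have $\|\hat P_s-\bar P_t\|\le C\omega$. Let $v$ be the projection of $m(\bar P_t)$ onto $E$. Then $|\tilde y_s-v\cdot x_s|\le C\omega$.

Apply Assumption 2 with $v_0=u_t$. Using $k\ge c$ on $V$, we obtain

$$\mu\sigma_t^2\le\int_V(v\cdot x_s-u_t)^2\,ds\le C(J+\omega^2).$$

Together with the lower bound on $\int D$, this proves the claim. ∎

*Proof of Theorem 1.* Here $\delta$ is constant. By (7) and (9), $|r_t|$ is nonincreasing and at most $C|h_0|e^{-ct}$. Since $|h|\le b|\delta|+|r|$, the first claim follows.

If $E=\mathbb R^3$, then $\sigma\ge c$ on $\Omega$. After decreasing $\delta_*$, Proposition 7 gives $c\le\int_t^{t+T}D\le C$ for large $t$. Integrate (8), noting that $S_t$ and $\int_0^tkr$ are bounded. ∎

### C. Approximate Ascent

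**Lemma 8.** Let $q:\Omega\to\mathbb R$ be smooth. Let $\psi\ge0$ be continuous on $\Omega$ and positive off the critical set of $q$. Given $L>0$ and a neighbourhood $U$ of that set, there is $\kappa>0$ with the following property. If $0<\theta\le\kappa$, then every sequence in $\Omega$ satisfying

$$\|P_{j+1}-P_j\|\le L\theta,\qquad q(P_{j+1})-q(P_j)\ge\theta(\psi(P_j)-\kappa)$$

eventually remains in $U$.

*Proof.* Choose $d>0$ such that $U$ contains all points within $2d$ of the critical set. Choose $\alpha>0$ such that $\psi\ge2\alpha$ at distance at least $d$ from that set, and require $\kappa\le\alpha$.

If $P_j\notin U$, each of the next $\lfloor d/(L\theta)\rfloor+1$ steps raises $q$ by at least $\alpha\theta$. The total rise is at least $w=\alpha d/L$.

By Sard's theorem, there is a finite set $Q$ of regular values that meets $(s,s+w)$ for every $s\in q(\Omega)$. The function $\psi$ has a positive lower bound near the corresponding level sets. For small $\kappa$, therefore, no step crosses one of these levels downwards.

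The number of elements of $Q$ not exceeding $q(P_j)$ is thus nondecreasing in $j$. It increases after any visit outside $U$. Since it is eventually constant, there is a last such visit, if there is any. ∎

### D. Planar Motion

Since $\hat x_t\in E$, equation (3) gives

$$\tfrac{d}{dt}z(\hat P_t)=a_t\,z(\hat P_t).$$

The sign of $z$ is therefore preserved. Estimates starting in $E$ stay there, and for them Theorem 2 follows from Theorem 1. By symmetry we may assume $z>0$. Put

$$f=\log\frac{\max_\Omega z}{z}\quad\text{on }\Omega\cap\{z>0\},\qquad G_t=f(\bar P_t)+\delta(S_t-u_t).$$

We have $\log z(\bar P_t)=\log z(\hat P_t)-h_t$. Hence (5), (7) and (8) give

$$\tfrac d{dt}f(\bar P_t)=-ay,\qquad\dot G=-\delta D+kyr.\tag{10}$$

**Proposition 9.** Let $\delta\ne0$. There is a time $t_0$, equal to $0$ if $\hat P_0\in\Omega$, such that for $t\ge t_0$ we have $|r_t|\le|\delta|^3$ and

$$\operatorname{sgn}(\delta)(G_t-G_{t+T})\ge|\delta|(c\sigma_t^2-C\delta^2),\tag{11}$$

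$$|G_t-f(\bar P_t)|\le C|\delta|(\sigma_t^2+\delta^2).\tag{12}$$

*Proof.* The residual $r$ decays exponentially, and it vanishes identically if $\hat P_0\in\Omega$. Once $|r|\le|\delta|^3$, inequality (11) follows from (10) and Proposition 7.

For (12), note that $\sigma$ is Lipschitz, and that after time $s$ the estimate has speed at most $C(|\delta|+|r_s|)$. Thus for $s\le t$,

$$|\tilde y_s|\le C(\sigma_s+|\delta|+|r_s|)\le C\sigma_t+C(1+t-s)(|\delta|+|r_s|).$$

Variation of constants in (6), together with (9), gives

$$|u_t|\le C\int_0^te^{-c(t-s)}|\tilde y_s|\,ds\le C(\sigma_t+|\delta|+|r_0|e^{-c't})$$

for some $c'>0$. Increase $t_0$, if necessary, so that $|r_0|e^{-c't_0}\le|\delta|$. Now (12) follows from $0\le S-u\le Cu^2$. ∎

After $t_0$, both the speed of the estimate and $\|\hat P_t-\bar P_t\|$ are at most $C|\delta|$.

*Proof of Theorem 2.* For (a), fix an integer $M\geq 1$ and set

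$$P_j=\bar P_{t_0+jMT},\qquad\theta=M|\delta|\le1,\qquad\Lambda_j=f(P_j)-f(P_{j+1}).$$

During the $j$th interval the estimate stays within $C\theta$ of $P_j$, and $|\Lambda_j|\le C\theta$ by (10). Sum (11) over its $M$ subintervals and apply (12) at the two ends. This gives

$$\operatorname{sgn}(\delta)\Lambda_j\ge\theta\big(c\sigma(P_j)^2-C\theta-C/M\big),$$

with constants independent of $M$.

Let $q=z^2$ on $\Omega$. Since $q(P_{j+1})=q(P_j)e^{2\Lambda_j}$,

$$\operatorname{sgn}(\delta)\big(q(P_{j+1})-q(P_j)\big)\ge\theta\big(c\,q(P_j)\sigma(P_j)^2-C\theta-C/M\big).$$

The zero set of $q\sigma^2$ is the critical set of $q$, and it is the set in (a). Apply Lemma 8 to $\pm q$, using a neighbourhood whose closure is compact and contained in $U$. Taking $M$ large and then $|\delta|$ small proves (a).

Now assume positive curvature. The Gauss map is then a diffeomorphism, and $P^+$ is a nondegenerate maximum of $z$. On $\Omega\cap\{z>0\}$, the three functions

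$$\sigma^2,\qquad\min(1,f),\qquad\|P-P^+\|^2$$

are consequently comparable. For small $|\delta|$, (12) implies

$$f/2-\delta^2\le G\le2f+\delta^2.\tag{13}$$

Write $G_j=G_{t_0+jT}$. By (11) and (13), there are fixed $c_1,C_1>0$ such that

$$\operatorname{sgn}(\delta)(G_j-G_{j+1})\ge c_1|\delta|\big(\min(1,G_j)-C_1\delta^2\big).\tag{14}$$

Suppose $\delta>0$. The map $G\mapsto G-c_1\delta(\min(1,G)-C_1\delta^2)$ is increasing for small $\delta$, and all its orbits converge to $C_1\delta^2$. Hence $\limsup G_j\le C_1\delta^2$. By (13), the sampled estimates eventually lie within $C\delta$ of $P^+$. The speed bound extends this to all large times, proving (b).

Suppose $\delta<0$. If $G_j\le2C_1\delta^2$ for every $j$, then the estimate stays within $C|\delta|$ of $P^+$ from time $t_0$ onwards. When $\hat P_0\in\Omega$, this forces $\|\hat P_0-P^+\|\le C|\delta|$.

Otherwise some $G_j$ exceeds $2C_1\delta^2$. From then on, (14) gives

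$$G_{j+1}\ge G_j+\tfrac12c_1|\delta|\min(1,G_j).$$

The sequence reaches $1$, and afterwards grows by at least $c_1|\delta|/2$ at each step. By (13), $f(\bar P_t)\ge c|\delta|t$ for large $t$. This is the exponential decay in (c). ∎

### E. Spatial Motion

*Proof of Theorem 3.* We use (5)–(8), which do not require Assumption 2. In this proof, constants are also independent of $K$, $\ell$ and the averaging time $T$. Define

$$q(P)=\tfrac12\log(P^\top\Gamma^{-1}P)-h(P).$$

This function is homogeneous of degree zero, so $\nabla q\cdot P=0$. Because $P$ is transverse to $\Omega$, the zeros of $\nabla q$ on $\Omega$ are exactly the critical points in the theorem. The vector $\Gamma(\nabla q+m)$ is parallel to $P$, and hence orthogonal to $\nabla q$. Therefore

$$m^\top\Gamma\nabla q=-\nabla q^\top\Gamma\nabla q.\tag{15}$$

Since $\hat P_0\in\Omega$, we have $r\equiv0$. It follows that

$$|\tilde y|,|u|\le C\ell,\qquad|\dot u|\le CK\ell,\qquad|a|\le C|\delta|K\ell.$$

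Homogeneity of $q$ and of the radial projection gives

$$\dot q=-\delta k(\tilde y-u)\,\nabla q(\hat P)\cdot\hat x,\qquad\|\dot{\bar P}\|\le L|\delta|K\ell^2\tag{16}$$

for a constant $L$.

Fix a tolerance $\tau>0$. Choose continuous functions $\chi_\pm:S^2\to[0,1]$ such that $\chi_-\le1_{\mathcal F}\le1_{\overline{\mathcal F}}\le\chi_+$ and

$$\int(\chi_+-\chi_-)(R^\top\eta)\,d\nu_2(R)\le\tau\qquad\text{for every }\eta\in S^2.$$

This is possible because $\partial\mathcal F$ has zero area and $\nu_2$ is absolutely continuous with respect to Haar measure.

For $P\in\Omega$ and $|w|\le C$, put $\eta_P=P/\|P\|$ and

$$H_{P,w}(\xi,R)=k^0(P,(R,0))\,(m(P)\cdot\xi-w)\,(\nabla q(P)\cdot\xi).$$

The functions $\chi_-(R^\top\eta_P)H_{P,w}$ and $(\chi_+-\chi_-)(R^\top\eta_P)$ form a compact family in the uniform norm. We may therefore fix $T$ such that all their time averages in Assumption 3 are within $\tau$ of their limits.

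On an interval $[t,t+T]$, take $P=\bar P_t$ and $w=u_t/\ell$. Let $o(1)$ denote a quantity tending to zero as $(\ell,K,\delta)\to0$, uniformly in time and in the estimate. On this interval,

$$\hat P_s,\,Y_s=P+o(1),\qquad\tilde y_s/\ell=m(P)\cdot\xi_s+o(1),\qquad u_s/\ell=w+o(1).$$

Thus (16) becomes

$$\dot q=-\delta K\ell^2\big(\chi_sH_{P,w}(\xi_s,R_s)+o(1)\big).$$

Up to $o(1)$, the factor $\chi_s$ lies between $\chi_-(R_s^\top\eta_P)$ and $\chi_+(R_s^\top\eta_P)$. The time average of $\chi_sH_{P,w}$ is therefore within $C\tau+o(1)$ of

$$\bar k(P)\,m^\top\Gamma\nabla q,\qquad\bar k(P)=\int1_{\mathcal F}(R^\top\eta_P)\,k^0(P,(R,0))\,d\nu_2(R).$$

The term containing $w$ disappears because $\nu_1$ has mean zero. The sets $\{R:R^\top\eta_P\in\mathcal F\}$ all have the same positive Haar measure, and Haar measure is absolutely continuous with respect to $\nu_2$. Hence $\bar k\ge c$.

Put $\theta=|\delta|K\ell^2T$ and $P_j=\bar P_{jT}$. By (15) and (16), $\|P_{j+1}-P_j\|\le L\theta$ and

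$$\operatorname{sgn}(\delta)\big(q(P_{j+1})-q(P_j)\big)\ge\theta\big(c\|\nabla q(P_j)\|^2-C\tau-o(1)\big).$$

Apply Lemma 8 to $\pm q$, again using a neighbourhood with compact closure in $U$. Choose $\tau$ first, then $T$, and finally $\varepsilon$. Between samples the estimate stays within $L\theta+C|\delta|$ of $P_j$, so it eventually remains in $U$. ∎

### F. Convergence of the Self-Calibrating Observer

*Proof of Theorem 4.* Let $\langle\cdot\rangle$ denote the average over the cloud, and put

$$p=\max_i|r^i|,\qquad\omega=|\delta|+p.$$

Consider the maximal time interval on which $\omega<\omega_*$ and $\langle\sigma^2\rangle>\sigma_*/2$. Here $\omega_*\le\min(\delta_*,1/2)$ is fixed so small that Proposition 7 gives

$$\int_t^{t+T}\langle D\rangle\,ds\ge c_0>0\tag{17}$$

on every subinterval of length $T$. The maximal interval is nonempty if $W_*$ is small. On it $|h^i|\le\omega$, so all estimates lie in $\mathcal N$.

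By (4) and (8),

$$\dot\delta=-\gamma(1+\delta)\langle a\rangle,\qquad|a^i|\le C\omega,\qquad|\dot\delta|\le C\gamma\omega.$$

Together with (7), this shows that $\omega$ at most doubles in time $T$, provided $\gamma$ is small. Let a subscript $j$ denote evaluation at time $jT$. Variation of constants in (7), using (9), gives

$$p_s\le p_j+C\gamma\omega_j\quad(jT\le s\le(j+1)T),\qquad p_{j+1}\le e^{-c}p_j+C\gamma\omega_j.\tag{18}$$

Now define

$$\varphi=\frac{\delta}{1+\delta}\,e^{\gamma\langle S\rangle}.$$

Its absolute value is comparable to $|\delta|$. When we differentiate it and substitute (8), the terms containing $\langle\dot S\rangle$ cancel:

$$\dot\varphi=-\gamma\langle D\rangle\varphi+\frac{\gamma e^{\gamma\langle S\rangle}}{1+\delta}\langle kr\rangle.$$

Since $D$ is bounded, (17) and (18) imply

$$|\varphi_{j+1}|\le e^{-c_0\gamma}|\varphi_j|+C\gamma(p_j+\gamma\omega_j).$$

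For small $\gamma$, there are consequently fixed $c_1,C_1>0$ such that

$$|\varphi_{j+1}|\le(1-c_1\gamma)|\varphi_j|+C_1\gamma p_j,\qquad p_{j+1}\le(1-c_1)p_j+C_1\gamma|\varphi_j|.$$

Set $\mathcal W_j=|\varphi_j|/\gamma+(2C_1/c_1)p_j$. If also $\gamma\le c_1^2/(4C_1^2)$, then

$$\mathcal W_{j+1}-\mathcal W_j\le-\tfrac12c_1|\varphi_j|-C_1p_j\le-c\,\omega_j.\tag{19}$$

We have $c\gamma\mathcal W_j\le\omega_j\le C\mathcal W_j$ and $\mathcal W_0\le CW$. Thus $\mathcal W_j\le CW(1-c\gamma)^j$. Summing (19), and using the doubling bound on each complete or incomplete subinterval, gives

$$\sup\omega+\int\omega\,dt\le CW$$

on the maximal interval.

Each estimate therefore travels a distance of at most $CW$, and $\langle\sigma^2\rangle$ changes by at most $CW$. For small $W_*$, neither condition defining the maximal interval can fail. That interval is therefore $[0,\infty)$.

The decay of $\mathcal W_j$ gives $|\delta_t|\le C\gamma We^{-c\gamma t}$ at the sampling times, and $|\dot\delta|\le C\gamma\omega$ extends this bound to all times. By (19), the path length remaining after time $jT$ is at most $C\mathcal W_j$. Each estimate thus converges exponentially. Its limit lies on $\Omega$, because $|h^i|\le\omega\to0$. No constant above depends on $N$. ∎
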